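\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\inpr}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newtheorem*{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title[Pointwise complexity of the projective method of multipliers]{Last-iterate and optimal pointwise complexity for the projective method of multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\subjclass[2020]{90C25, 90C60, 65K05, 49M29}
\keywords{Convex programming, projective splitting, last iterate, complexity, lower bounds.}

\begin{abstract}
The projective method of multipliers with penalty $\lambda$ is known to produce, among its first $k$ iterates, one with KKT residual $\mathcal O(1/(\tau\sqrt k))$, where $\tau=\min\{\lambda,1/\lambda\}$. We prove this bound for the last iterate, under a restriction on the relaxation parameters that is necessary up to a constant factor. For $\lambda=1$ and exact projections we find the sharp asymptotic constant. A suitable relaxation rule removes $\tau$ from the leading term. An accelerated scheme with the same subproblems attains $\mathcal O(1/k+1/(\tau k^2))$, which is optimal among linear-span methods in both $k$ and $\tau$.
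\end{abstract}

\maketitle

\section{Introduction}

Many models in imaging and statistics lead to the separable program
\begin{equation}\label{eq:P}
\min_{u\in\R^{m_1},\,v\in\R^{m_2}}\{f(u)+g(v)\,:\,Mu+Cv=d\},
\end{equation}
where $f$ and $g$ are proper, closed and convex, $M$ and $C$ are linear maps into $\R^n$, and $d\in\R^n$.

The standard tool for \eqref{eq:P} is the \emph{Alternating Direction Method of Multipliers} (ADMM). Pent\'on Machado \cite{PM} obtained an alternative, the \emph{Projective Method of Multipliers} (PMM), from the projective splitting of Eckstein and Svaiter \cite{ES}. Each iteration solves two subproblems with a penalty $\lambda>0$ and then performs a projection, relaxed by a factor $\rho_k\in[1-\overline\rho,1+\overline\rho]$. Let $F_k$ be the pair of primal and dual Karush-Kuhn-Tucker (KKT) residuals, $d_0$ the initial distance to the extended solution set, and $\tau=\min\{\lambda,1/\lambda\}$. The pointwise estimate of \cite[Theorem 4.1]{PM}, in the form given by its proof, is
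\begin{equation}\label{eq:old}
\min_{1\le i\le k}\norm{F_i}\le\frac{2d_0}{(1-\overline\rho)\,\tau\sqrt k}.
\end{equation}
That paper also gives an ergodic $\mathcal O(1/k)$ bound, which involves $\epsilon$-subgradients.

Later rates for projective splitting \cite{PM2,JE} concern the best iterate or an average, or assume strong monotonicity. For the ADMM, the residual is monotone in a suitable norm, so the last iterate converges at the rate $\mathcal O(1/\sqrt k)$ \cite{HY,DY}. Gu and Yang \cite{GY} found the exact bound for the underlying proximal point method, with asymptotic constant $e^{-1/2}$. These arguments do not cover the PMM, whose step depends on the iterate and can leave the range in which the update is nonexpansive. The best published pointwise bounds for \eqref{eq:P} known to us come from Halpern-type acceleration \cite{Lie,Kim,SYZZ}; see \cite{CSYZZ} for a recent account with lower bounds. In the present notation their worst-case order is $d_0/(\tau k)$.

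Our aim is to improve both \eqref{eq:old} and the accelerated bounds. For the PMM itself we prove the following.
\begin{itemize}
\item If $\rho_k\le\tau^2$, or more generally under condition \eqref{eq:R} below, then \eqref{eq:old} holds for the \emph{last} iterate, and $\norm{F_k}=o(1/\sqrt k)$ (Theorem \ref{th:last}).
\item For $\lambda=1$ and $\rho_k\equiv1$, the basic setting of the experiments in \cite{PM}, the worst-case value of $\norm{F_k}$ is $(1+o(1))\,d_0/\sqrt{ek}$ (Theorem \ref{th:sharp} and Proposition \ref{pr:rot}).
\item For $\tau\le1/2$, an explicit choice of $\rho_k$ gives $\norm{F_k}\le4d_0/\sqrt k+8d_0/(\tau k)$ (Theorem \ref{th:pen}).
\item For every constant relaxation $\rho>4\tau^2/(1+\tau^2)$, the worst-case last iterate is slower than $1/\sqrt k$ by a power of $k$, even on linear programs (Theorem \ref{th:slow}).
\end{itemize}
We then show that $k$ pairs of the same subproblems, with the same $\lambda$, suffice to reach a residual of order
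\[
\frac{d_0}{k}+\frac{d_0}{\tau k^2}
\]
with exact subgradients, and that this order is optimal among linear-span methods (Theorems \ref{th:acc} and \ref{th:span}). This improves the Halpern bound by a factor of order $\min\{k,1/\tau\}$. There is no gain at $\lambda=1$. The gain matters when $\lambda$ is dictated by the cost of the subproblems, for instance by a stored factorization.

We do not determine the exact threshold for $\rho$ between $\tau^2$ and $4\tau^2/(1+\tau^2)$. In particular, we leave open whether the last iterate keeps the order $1/\sqrt k$ under constant over-relaxation at $\lambda=1$.

Section \ref{sec:pre} collects the facts on duality that we need. Section \ref{sec:pmm} recalls the PMM and exhibits a quantity that decreases along its iterates. Section \ref{sec:cx} contains the complexity bounds for the PMM, Section \ref{sec:acc} the accelerated scheme, and Section \ref{sec:low} the lower bounds.

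\subsection{Notation}
Product spaces carry the Euclidean product norm. We identify $\mathbb C$ with $\R^2$. The conjugate of a convex function $h$ is $h^*$, and $\iota_V$ is the indicator function of a set $V$.

\section{Preliminaries}\label{sec:pre}

As in \cite{PM}, we assume throughout that the Lagrangian $f(u)+g(v)+\inpr{z}{Mu+Cv-d}$ has a saddle point, and that the relative interiors of $\operatorname{dom}f^*$ and $\operatorname{dom}g^*$ meet the ranges of $M^*$ and $C^*$, respectively. The dual problem consists in minimizing $h_1+h_2$, where
\[
h_1(z)=f^*(-M^*z),\qquad h_2(z)=g^*(-C^*z)+\inpr dz .
\]
Its \emph{extended solution set} is
\[
S_e=\{(z,w)\,:\,-w\in\partial h_1(z),\ w\in\partial h_2(z)\}.
\]
We use two facts from \cite[Section 3, Lemmas 3.1 and 3.2]{PM}. First, $S_e$ is nonempty, closed and convex, and for each $(z^*,w^*)\in S_e$ there is a saddle point $(u^*,v^*,z^*)$ with $w^*=Mu^*=d-Cv^*$. Second, for all $\zeta,\zeta'\in\R^n$ the subproblems
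\begin{equation}\label{eq:sub}
\begin{gathered}
\min_v\ g(v)+\inpr{\zeta}{Cv-d}+\tfrac\lambda2\norm{Cv-d}^2,\\
\min_u\ f(u)+\inpr{\zeta'}{Mu}+\tfrac\lambda2\norm{Mu}^2
\end{gathered}
\end{equation}
have solutions $v$ and $u$. If $b=d-Cv$, $x=\zeta-\lambda b$, $a=-Mu$ and $y=\zeta'-\lambda a$, then $b\in\partial h_2(x)$, $a\in\partial h_1(y)$ and
\begin{equation}\label{eq:incl}
0\in\partial g(v)+C^*x,\qquad0\in\partial f(u)+M^*y .
\end{equation}
Thus the subproblems evaluate the resolvents of $\lambda\partial h_2$ and $\lambda\partial h_1$. The \emph{KKT residual} of $(u,v,x,y)$ is
\[
F=(r,s),\qquad r=a+b=d-Mu-Cv,\qquad s=x-y .
\]

Every pair of proper closed convex functions $h_1,h_2$ with $S_e\ne\emptyset$ arises from a problem satisfying our assumptions: take $f=h_1^*$, $g=h_2^*$, $M=C=-I$ and $d=0$. We may therefore specify a problem by giving $h_1$ and $h_2$.

\section{The Projective Method of Multipliers}\label{sec:pmm}

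Define the quadratic form
\begin{equation}\label{eq:Q}
\begin{split}
Q(r,s)&=\lambda\norm r^2+\lambda^{-1}\norm s^2-\inpr rs\\
&=\tfrac12\bigl(\lambda\norm r^2+\lambda^{-1}\norm s^2\bigr)+\tfrac\lambda2\norm{r-s/\lambda}^2 ,
\end{split}
\end{equation}
and note that $Q(F)\ge\frac\tau2\norm F^2$. In this notation the method of \cite{PM} reads as follows.

\begin{algorithm}[\textbf{PMM}]
Take $p_0=(z_0,w_0)$, $\lambda>0$ and $\overline\rho\in[0,1)$. For $k\ge1$:
\begin{itemize}
\item[1.] Solve the first problem in \eqref{eq:sub} with $\zeta=z_{k-1}+\lambda w_{k-1}$ to get $v_k,x_k,b_k$. Solve the second with $\zeta'=x_k-\lambda w_{k-1}$ to get $u_k,y_k,a_k$. Let $F_k=(r_k,s_k)$ be the residual.
\item[2.] Stop if $F_k=0$. Otherwise let $\gamma_k=Q(F_k)/\norm{F_k}^2$.
\item[3.] Pick $\rho_k\in[1-\overline\rho,1+\overline\rho]$, let $t_k=\rho_k\gamma_k$, and set $p_k=(z_k,w_k)=p_{k-1}-t_kF_k$.
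\end{itemize}
\end{algorithm}

Our bounds are trivial at an index where the method stops, so we assume $F_k\neq0$. Step 1 is equivalent to the inclusions $a_k\in\partial h_1(y_k)$ and $b_k\in\partial h_2(x_k)$ together with
\begin{equation}\label{eq:rel}
y_k=z_{k-1}-\lambda r_k,\quad a_k=s_k/\lambda-w_{k-1},\quad x_k=y_k+s_k,\quad b_k=r_k-a_k .
\end{equation}
These conditions determine $F_k$ as a function $F(p_{k-1})$, which vanishes on $S_e$. Treating projective splitting through such a map is in the spirit of \cite{Gis,Bui}. We write $\overline p=(z^*,w^*)$ for the projection of $p_0$ onto $S_e$, so that $d_0=\norm{p_0-\overline p}$.

\begin{lemma}\label{le:basic}
For all $p,p'$ and all $k\geq1$,
\begin{gather}
\inpr{F(p)-F(p')}{p-p'}\ge Q(F(p)-F(p')),\label{eq:coco}\\
\norm{p_{k-1}-\overline p}^2-\norm{p_k-\overline p}^2\ge2t_kQ(F_k)-t_k^2\norm{F_k}^2=\rho_k(2-\rho_k)\gamma_k^2\norm{F_k}^2.\label{eq:fejer}
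\end{gather}
Moreover, $\norm{F_1}\le2d_0/\tau$.
\end{lemma}

\begin{proof}
By \eqref{eq:rel}, the difference of the two sides of \eqref{eq:coco} is $\inpr{a-a'}{y-y'}+\inpr{b-b'}{x-x'}\ge0$. Taking $p'=\overline p$ gives $\inpr{F_k}{p_{k-1}-\overline p}\ge Q(F_k)$, which implies the other two claims.
\end{proof}

The next lemma lets us assume either $\lambda\ge1$ or $\lambda\le1$, as convenient.

\begin{lemma}\label{le:sym}
Let $\tilde h_1=h_1^*(-\,\cdot)$ and $\tilde h_2=h_2^*$. The substitution
\[
(\tilde z,\tilde w,\tilde x,\tilde b,\tilde y,\tilde a,\tilde r,\tilde s)=(w,z,b,x,-a,-y,s,r)
\]
turns a run of the PMM for $(h_1,h_2,\lambda)$ into a run for $(\tilde h_1,\tilde h_2,1/\lambda)$ with the same $\tau$, $d_0$, $\gamma_k$, $\rho_k$ and $\norm{F_k}$. The subproblems \eqref{eq:sub} also evaluate the resolvents of $\lambda^{-1}\partial\tilde h_2$ and $\lambda^{-1}\partial\tilde h_1$.
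\end{lemma}

\begin{proof}
Since $\partial h^*=(\partial h)^{-1}$, the substitution preserves the inclusions and exchanges the two components of $S_e$. It also preserves \eqref{eq:Q} and \eqref{eq:rel}. Finally, $\tilde x+\tilde b/\lambda=\zeta/\lambda$ and $\tilde y+\tilde a/\lambda=-\zeta'/\lambda$.
\end{proof}

Inequality \eqref{eq:coco} gives
\begin{equation}\label{eq:step}
Q(\xi)+t_k\inpr{F_k}{\xi}\le0,\qquad\xi=F_{k+1}-F_k .
\end{equation}
If $t_k\le\tau$, this implies $\norm\xi^2+2\inpr{F_k}\xi\le0$, that is, $\norm{F_{k+1}}\le\norm{F_k}$. This is the classical argument of \cite{HY,DY}. It is insufficient already for $\lambda=\rho_k=1$, where $t_k$ ranges over $[1/2,3/2]$. We shall work under the weaker condition
\begin{equation}\label{eq:R}
\rho_k\le\max\{\tau^2,\ \tau/\gamma_k\}\qquad\text{for all }k,
\end{equation}
and replace the norm of the residual by a maximum of two quadratic forms.

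\begin{proposition}\label{pr:W}
Let $\lambda\ge1$, assume \eqref{eq:R}, and define
\[
D_k=r_k-\tau s_k,\qquad A_k=\norm{F_k}^2,\qquad W_k=\max\{A_k,\norm{D_k}^2\}.
\]
Then $A_k\le W_k\le2A_k$ and $W_{k+1}\le W_k$ for all $k\ge1$.
\end{proposition}

\begin{proof}
We drop the index $k$ and mark the index $k+1$ by a plus sign. The first claim follows from $\norm D^2\le(1+\tau^2)A$. Write $W=(1+2\kappa)A$ with $\kappa\in[0,1/2]$. By \eqref{eq:Q}, $\tau Q(F)\le(A+\norm D^2)/2\le(1+\kappa)A$. Hence \eqref{eq:R} gives
\begin{equation}\label{eq:t}
t\le(1+\kappa)\tau .
\end{equation}

We first bound $\norm{D_+}$. With $\delta=D_+-D$, relations \eqref{eq:rel} yield $x_+-x=-\lambda(\delta+t\tau r)$ and $b_+-b=\delta-ts$. Monotonicity of $\partial h_2$ therefore says that
\begin{equation}\label{eq:ball}
\norm{\delta-\tfrac t2(s-\tau r)}\le\tfrac t2\norm{s+\tau r}.
\end{equation}
Consequently
\[
\norm{D_+}\le\psi(t):=\norm{D+\tfrac t2(s-\tau r)}+\tfrac t2\norm{s+\tau r}.
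\]
Let $\theta\in(0,1)$ and $\beta=\theta\tau^2$. By the Cauchy-Schwarz inequality,
\begin{align*}
\psi(2\tau\theta)^2&\le\frac{\norm{(1-\beta)r-\tau(1-\theta)s}^2}{1-\beta}+\theta\norm{s+\tau r}^2\\
&=\norm r^2+\Bigl(\theta+\frac{\tau^2(1-\theta)^2}{1-\beta}\Bigr)\norm s^2+2\tau(2\theta-1)\inpr rs\\
&\le A+2\tau(2\theta-1)\inpr rs ,
\end{align*}
where we used $\tau^2(1-\theta)\le1-\beta$. In particular $\psi(\tau)^2\le A$. Since $\psi$ is convex and $\psi(0)=\norm D$, we get $\psi(t)^2\le W$ when $t\le\tau$. If $t>\tau$, then $\kappa>0$ by \eqref{eq:t}, so $\norm D^2>A$, which forces $\inpr rs<0$. The estimate above with $\theta=t/(2\tau)\in(1/2,3/4]$ then gives $\psi(t)^2\le A$. In both cases $\norm{D_+}^2\le W$.

We now bound $A_+$. If $\kappa=0$, then $t\le\tau$ and $A_+\le A$. Suppose that $\kappa>0$, and let $\Pi$ be the orthogonal projection onto $\{(\omega,-\tau\omega):\omega\in\R^n\}$. Then
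\[
\norm{\Pi F}^2=\frac{\norm D^2}{1+\tau^2}\ge\Bigl(\frac12+\kappa\Bigr)A,
\]
and \eqref{eq:Q} shows that $Q(\xi)\ge\frac\tau2(\norm\xi^2+2\norm{\Pi\xi}^2)$. By \eqref{eq:step} we have $\inpr F\xi\le0$, so \eqref{eq:step} and \eqref{eq:t} imply
\[
\norm\xi^2+2\norm{\Pi\xi}^2+2(1+\kappa)\inpr F\xi\le0 .
\]
Subtract $1+\kappa$ times the left-hand side from $A_+-A=\norm\xi^2+2\inpr F\xi$, and maximize over $\xi$. This gives
\begin{align*}
A_+-A&\le-\kappa\norm\xi^2-2(1+\kappa)\norm{\Pi\xi}^2-2\kappa(2+\kappa)\inpr F\xi\\
&\le\kappa^2(2+\kappa)^2\Bigl(\frac{\norm{F-\Pi F}^2}{\kappa}+\frac{\norm{\Pi F}^2}{2+3\kappa}\Bigr)\\
&\le\kappa(2+\kappa)^2\Bigl(\frac12-\kappa+\frac\kappa2\Bigr)A=2\kappa\Bigl(1+\frac\kappa2\Bigr)^2(1-\kappa)A\le2\kappa A .
\end{align*}
Thus $A_+\le W$.
\end{proof}

\section{Complexity results}\label{sec:cx}

Every iterate satisfies \eqref{eq:incl}, so only the size of $F_k$ has to be estimated. Our first theorem removes the minimum from \eqref{eq:old} without increasing the constant.

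\begin{theorem}\label{th:last}
If \eqref{eq:R} holds, then for every $k\ge1$
\[
\norm{F_k}\le\frac{2d_0}{\tau\sqrt{\sum_{j=1}^k\rho_j(2-\rho_j)}}\le\frac{2d_0}{\tau\sqrt{(1-\overline\rho^{\,2})\,k}} .
\]
Moreover, $\sqrt k\,\norm{F_k}\to0$.
\end{theorem}

\begin{proof}
By Lemma \ref{le:sym} we may take $\lambda\ge1$. From \eqref{eq:Q} we have $Q(F_j)\ge\tau W_j/2$, so $\gamma_j^2A_j=Q(F_j)^2/A_j\ge\tau^2W_j/4$. Summing \eqref{eq:fejer} gives
\[
\sum_{j\ge1}\rho_j(2-\rho_j)W_j\le4d_0^2/\tau^2 .
\]
The bounds follow because $A_k\le W_k\le W_j$ for $j\le k$, and $\rho_j(2-\rho_j)\ge1-\overline\rho^{\,2}$. Since $\{W_k\}$ is summable and nonincreasing, $kW_k\to0$.
\end{proof}

For $\lambda=1$ and exact projections, the constant $2$ can be lowered to the asymptotic constant of the proximal point method \cite{GY}. This requires a quantitative form of Proposition \ref{pr:W}.

\begin{lemma}\label{le:dec}
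Let $\lambda=1$ and $\rho_k\equiv1$. Put $\varepsilon_k=t_k-1\in[-\frac12,\frac12]$ and $N_k=(D_k-D_{k+1})/t_k$. Then
\[
W_{k+1}\le W_k-\min\{1,t_k\}\max\{\norm{N_k}^2,\ \varepsilon_k^2A_k\}.
\]
\end{lemma}

\begin{proof}
Drop the index, and let $P=r+s$ and $Y=D-N$. Since $\varepsilon=-\inpr rs/A$, we have $\norm D^2=(1+2\varepsilon)A$ and $\norm P^2=(1-2\varepsilon)A$. Also
\[
D_+=Y-\varepsilon N=tY-\varepsilon D .
\]
Monotonicity of $\partial h_1$ reads $\inpr{r_++\varepsilon r}{s_++\varepsilon s}\le0$. This and \eqref{eq:ball} are equivalent, respectively, to
\[
\norm{P_++\varepsilon P}\le t\norm Y,\qquad\norm{Y-N}\le\norm P .
\]
As $Y+N=D$, the second inequality gives $\norm Y^2+\norm N^2\le A$, $\inpr YN\ge\varepsilon A$, and
\[
\norm Y^2\le\tfrac14(\norm D+\norm P)^2\le(1-\varepsilon^2)A .
\]
Hence $Z:=A-\norm Y^2\ge\max\{\norm N^2,\varepsilon^2A\}$.

If $\varepsilon\le0$, then $W=A$ and $|\varepsilon|+t=1$. By convexity,
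\[
\norm{D_+}^2\le|\varepsilon|\norm D^2+t\norm Y^2,\qquad\norm{P_+}^2\le|\varepsilon|\norm P^2+t\norm Y^2 .
\]
Since $2A_+=\norm{D_+}^2+\norm{P_+}^2$, we obtain $W_+\le|\varepsilon|A+t\norm Y^2=W-tZ$.

If $\varepsilon>0$, then $W=(1+2\varepsilon)A$, and
\begin{align*}
\norm{D_+}^2&\le\norm Y^2-2\varepsilon^2A+\varepsilon^2\norm N^2\le(1-\varepsilon^2)\norm Y^2-\varepsilon^2A,\\
\norm{P_+}^2&\le(1+2\varepsilon)\bigl(\varepsilon\norm P^2+t\norm Y^2\bigr)\le\varepsilon A+(1+3\varepsilon+2\varepsilon^2)\norm Y^2 .
\end{align*}
Using $\norm Y^2\le A$, we conclude that $W_+\le2\varepsilon A+\norm Y^2=W-Z$.
\end{proof}

\begin{theorem}\label{th:sharp}
Let $\lambda=1$ and $\rho_k\equiv1$. Then
\[
\norm{F_k}\le(1+o(1))\frac{d_0}{\sqrt{ek}}\qquad(k\to\infty),
\]
where the term $o(1)$ does not depend on the problem, the dimension or the starting point.
\end{theorem}

\begin{proof}
After translating and scaling the variables we may suppose that $\overline p=0$ and $d_0=1$. Fix $\delta\in(0,1)$. For large $k$ put
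\[
i=\lceil\delta k\rceil,\qquad T=k-i,\qquad\beta=1/(T+1).
\]
Below, the constants in $\mathcal O(\cdot)$ depend only on $\delta$. We may assume $W_k\ge1/(3k)$, since otherwise there is nothing to prove. The proof of Theorem \ref{th:last} then shows that $1/(3k)\le W_j\le4/(\delta k)$ for $i\le j\le k$. By Lemma \ref{le:dec}, $\sum_{j=i}^{k-1}\varepsilon_j^2=\mathcal O(1)$, and so
\begin{equation}\label{eq:eps}
\sum_{j=i}^{k-1}|\varepsilon_j|=\mathcal O(\sqrt k).
\end{equation}

Let $R_j=\norm{p_{j-1}}^2\le1$, $\omega_j=z_{j-1}-w_{j-1}$ and $J_j=\inpr{D_j}{\omega_j}$. For $i\le j\le k$ we have $J_j=\mathcal O(k^{-1/2})$. Since $0\in\partial h_2(0)$,
\[
0\le\inpr{x_j}{b_j}=\inpr{z_{j-1}-D_j}{w_{j-1}+D_j}\le\inpr{z_{j-1}}{w_{j-1}}+J_j .
\]
Thus $\norm{\omega_j}^2\le R_j+2J_j$. In particular $\norm{\omega_{j+1}}^2\le R_j+\mathcal O(k^{-1/2})$ for $i\le j<k$.

From $\omega_{j+1}=\omega_j-t_jD_j$ we get $J_{j+1}-J_j=-t_j\inpr{N_j}{\omega_{j+1}}-t_j\norm{D_j}^2$. With $m_j=\min\{1,t_j\}$, Young's inequality then gives
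\[
m_j\norm{N_j}^2\ge2\beta\bigl(J_{j+1}-J_j+t_j\norm{D_j}^2\bigr)-\beta^2\frac{t_j^2}{m_j}\norm{\omega_{j+1}}^2 .
\]
Each of $t_j$, $m_j$, $\norm{D_j}^2/W_j$ and $A_j/W_j$ equals $1+\mathcal O(|\varepsilon_j|)$. Hence Lemma \ref{le:dec} and \eqref{eq:fejer} yield, for $i\le j<k$,
\begin{align*}
W_{j+1}&\le(1-2\beta)W_j+\beta^2R_j-2\beta(J_{j+1}-J_j)+\mathcal O(|\varepsilon_j|k^{-2}+k^{-5/2}),\\
R_{j+1}&\le R_j-W_j+\mathcal O(|\varepsilon_j|k^{-1}).
\end{align*}

For $0\le l\le T$ consider the nonnegative weights
\[
\mu_l=l(1-\beta)^{-l}=\mathcal O(k),\qquad\nu_l=(1-\beta-\beta l)(1-\beta)^{-l}=\mathcal O(1).
\]
They satisfy $(1-2\beta)\mu_{l+1}-\nu_{l+1}=\mu_l$ and $\beta^2\mu_{l+1}+\nu_{l+1}=\nu_l$, with $\mu_0=\nu_T=0$ and $\nu_0\le1$. Multiply the two inequalities for $j=i+l$ by $\mu_{l+1}$ and $\nu_{l+1}$, respectively, and sum over $0\le l<T$. The terms in $W$ and $R$ telescope. The terms in $J$ contribute $\mathcal O(k^{-1/2})$ by summation by parts, because $\beta\mu_l$ is increasing and bounded. The error terms contribute $\mathcal O(k^{-1/2})$ by \eqref{eq:eps}. Therefore
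\[
T(1+1/T)^TW_k\le1+\mathcal O(k^{-1/2}).
\]
Since $T/k\to1-\delta$ and $\delta$ is arbitrary, the theorem follows.
\end{proof}

So far we have used only the monotonicity of $\partial h_1$ and $\partial h_2$. With function values we can also remove $\tau$ from the leading term. The proof tracks an augmented Lagrangian, as is done for the ADMM with small multiplier steps in \cite{HL}.

\begin{theorem}\label{th:pen}
Let $\tau\le1/2$. The rule $\rho_k=\tau/\gamma_k$ is admissible in the PMM for some $\overline\rho<1$, and it gives
\[
\norm{F_k}\le\frac{4d_0}{\sqrt k}+\frac{8d_0}{\tau k}\qquad\text{for all }k\ge1 .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{le:sym} we may take $\lambda=1/\tau\ge2$. From $\inpr rs\le\frac{3\lambda}4\norm r^2+\frac\tau3\norm s^2$ we get $\gamma_k\ge2\tau/3$. Since also $\gamma_k\le\lambda+1$, the rule is admissible.

Here $t_j=\tau$, so $\norm{F_j}$ is nonincreasing, and $w_j=Mu_j$ by \eqref{eq:rel}. Moreover,
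\[
2\tau Q(F_j)-\tau^2\norm{F_j}^2=(1-\tau^2)\norm{r_j}^2+\norm{D_j}^2,
\]
so \eqref{eq:fejer} gives $\sum_j\norm{r_j}^2\le\frac43d_0^2$.

Let $(u^*,v^*,z^*)$ be a saddle point associated with $\overline p$, and put
\[
\varphi_j=f(u_j)+g(v_j)-f(u^*)-g(v^*),\qquad E_j=\varphi_j-\inpr{z_j}{r_j}+\tfrac\lambda2\norm{r_j}^2 .
\]
The saddle point inequality $\varphi_j\ge\inpr{z^*}{r_j}$ and the bound $\norm{z_j-z^*}\le d_0$ imply $E_j\ge-\tau d_0^2/2$. By \eqref{eq:incl}, for any $(u,v)$ and $r=d-Mu-Cv$,
\[
f(u_j)+g(v_j)-f(u)-g(v)\le\inpr{s_j}{w_j-Mu}+\inpr{x_j}{r_j-r}.
\]
We apply this with $(u^*,v^*)$ and, for $j\ge2$, with $(u_{j-1},v_{j-1})$. Substituting $x_j=z_{j-1}-\lambda r_j+s_j$, we obtain
\begin{align*}
E_j&\le\inpr{s_j}{w_{j-1}-w^*}+\tau\norm{r_j}^2-\tau\norm{s_j}^2+\inpr{s_j}{r_j}-\tfrac\lambda2\norm{r_j}^2,\\
E_j-E_{j-1}&\le\tau\norm{r_j}^2-\tau\norm{s_j}^2+\inpr{s_j}{r_j-r_{j-1}}-\tfrac\lambda2\norm{r_j-r_{j-1}}^2 .
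\end{align*}
In each line the last two terms add up to at most $\frac\tau2\norm{s_j}^2$. Adding the first line for $j=i$ to the second for $i<j\le k$ gives
\[
-\tfrac\tau2d_0^2\le E_k\le d_0\norm{s_i}+\tau\sum_{j=i}^k\bigl(\norm{r_j}^2-\tfrac12\norm{s_j}^2\bigr).
\]
Consequently
\[
(k-i+1)\norm{F_k}^2\le\sum_{j=i}^k\norm{F_j}^2\le5d_0^2+2\lambda d_0\norm{F_i}.
\]
We conclude by induction. The case $k=1$ follows from Lemma \ref{le:basic}. For $k\ge2$, the induction hypothesis at $i=\lceil k/2\rceil$ yields
\[
\norm{F_k}^2\le d_0^2\Bigl(\frac{10}k+\frac{16\sqrt2\,\lambda}{k^{3/2}}+\frac{64\lambda^2}{k^2}\Bigr)\le d_0^2\Bigl(\frac4{\sqrt k}+\frac{8\lambda}k\Bigr)^2.\qedhere
\]
\end{proof}

\section{An accelerated scheme}\label{sec:acc}

We now keep the subproblems \eqref{eq:sub} and their penalty, but change the way in which the multipliers are updated. By Lemma \ref{le:sym} we may assume in this section that $\lambda=\tau\le1$. For $X=(x,y,w)\in(\R^n)^3$ let
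\[
\Phi(X)=h_2(x)+h_1(y),\qquad KX=(-w,\,w,\,x-y).
\]
The map $K$ is skew, with $\norm K=\sqrt2$, and $(z^*,z^*,w^*)$ is a zero of $\partial\Phi+K$. One pair of subproblems evaluates $(I+\tau\partial\Phi)^{-1}$.

Our basic step combines Tseng's forward-backward-forward method \cite{Tse} with G\"uler's acceleration \cite{Gul}. It is modelled on the treatment of the sum of a gradient and a monotone map by Chen, Lan and Ouyang \cite{CLO}. The averaging lets a resolvent with parameter $\tau$ act as a step of much larger length $\alpha_j$.

\begin{lemma}\label{le:inner}
Let $\tau\le1/4$ and $0<\mu\le1/(2\tau)$. Let $B$ be an affine map with linear part $K+\mu I$, and let $X^*$ be the zero of $\partial\Phi+B$. Given $X_0=Y_0$, define for $j\ge1$
\begin{gather*}
\alpha_j=\min\{\tau(j+1)/2,\ 1/(2+\mu)\},\qquad\theta_j=\tau/\alpha_j,\\
Z_j=(1-\theta_j)Y_{j-1}+\theta_jX_{j-1}-\tau B(X_{j-1}),\\
Y_j=(I+\tau\partial\Phi)^{-1}Z_j,\qquad\xi_j=(Z_j-Y_j)/\tau,\\
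\hat X_j=X_{j-1}-\alpha_j(\xi_j+B(X_{j-1})),\qquad X_j=X_{j-1}-\alpha_j(\xi_j+B(\hat X_j)).
\end{gather*}
Let $m$ be the first index with $\sum_{j\le m}\alpha_j\ge8/\mu$, and let $\overline X=\sum_{j\le m}\alpha_j\hat X_j/\sum_{j\le m}\alpha_j$. Then
\[
\norm{\overline X-X^*}\le\tfrac14\norm{X_0-X^*},\qquad m\le\frac{16}\mu+\frac{13}{\sqrt{\tau\mu}} .
\]
\end{lemma}

\begin{proof}
Since $\tau(2+\mu)\le1$, we have $\theta_1=1$ and $\theta_j\in(0,1]$. Put $\xi^*=-B(X^*)$ and $G_j=\xi_j+B(\hat X_j)$. Expanding the square and using $\alpha_j\norm{K+\mu I}\le1$, we find
\begin{align*}
&\norm{X_j-X^*}^2-\norm{X_{j-1}-X^*}^2\\
&\quad=-2\alpha_j\langle G_j,\hat X_j-X^*\rangle+\alpha_j^2\|B(X_{j-1})-B(\hat X_j)\|^2-\|X_{j-1}-\hat X_j\|^2\\
&\quad\le-2\alpha_j\langle\xi_j-\xi^*,\hat X_j-X^*\rangle-2\alpha_j\mu\|\hat X_j-X^*\|^2 .
\end{align*}
The function $\Delta(Y)=\Phi(Y)-\Phi(X^*)-\inpr{\xi^*}{Y-X^*}$ is nonnegative, and $\xi_j-\xi^*\in\partial\Delta(Y_j)$. As $Y_j=(1-\theta_j)Y_{j-1}+\theta_j\hat X_j$, we have
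\[
\theta_j(\hat X_j-X^*)=(1-\theta_j)(Y_j-Y_{j-1})+\theta_j(Y_j-X^*).
\]
The subgradient inequality therefore gives
\[
\tau\alpha_j\langle\xi_j-\xi^*,\hat X_j-X^*\rangle\ge\alpha_j^2\Delta(Y_j)-\alpha_j(\alpha_j-\tau)\Delta(Y_{j-1}),
\]
where the last term is absent for $j=1$. For $j\ge2$ we have $\alpha_j(\alpha_j-\tau)\le(\alpha_j-\tau/2)^2\le\alpha_{j-1}^2$, so the right-hand sides have a nonnegative sum. Hence
\[
2\mu\sum_{j\le m}\alpha_j\|\hat X_j-X^*\|^2\le\norm{X_0-X^*}^2,
\]
and the first claim follows by convexity.

Among the indices $j<m$, those with $\alpha_j=\tau(j+1)/2$ form an initial segment of length less than $\sqrt{32/(\tau\mu)}$. There are fewer than $8(2+\mu)/\mu$ others. Thus $m\le16/\mu+9+\sqrt{32/(\tau\mu)}$, and the second claim follows from $\tau\mu\le1/2$.
\end{proof}

To pass from distances to residuals without losing a logarithm, we use Allen-Zhu's recursive regularization \cite{AZ}. It has been adapted to minimax problems in \cite{CL} and to monotone inclusions in \cite{Zhou}.

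\begin{algorithm}[\textbf{Accelerated scheme}]
Let $\tau\le1/4$, fix an integer $\ell\ge0$, and put $\mu_i=2^{i-\ell}/(2\tau)$.
\begin{itemize}
\item[1.] Set $P_0=(z_0,z_0,w_0)$ and $B_0(X)=KX+\mu_0(X-P_0)$.
\item[2.] For $0\le i<\ell$, let $P_{i+1}$ be the point $\overline X$ of Lemma \ref{le:inner} for $B=B_i$, $\mu=\mu_i$ and $X_0=P_i$. Set $B_{i+1}(X)=B_i(X)+\mu_i(X-P_{i+1})$.
\item[3.] Compute $Y=(I+\tau\partial\Phi)^{-1}Z$ for $Z=P_\ell-\tau B_\ell(P_\ell)$. Return the point $(u,v,x,y)$ given by this last pair of subproblems.
\end{itemize}
\end{algorithm}

\begin{proposition}\label{pr:acc}
The scheme solves at most $32/\mu_0+46/\sqrt{\tau\mu_0}$ pairs of subproblems. Its output satisfies \eqref{eq:incl} and $\norm F\le16\mu_0d_0$.
\end{proposition}

\begin{proof}
By Lemma \ref{le:inner}, step 2 uses at most $32/\mu_0+45/\sqrt{\tau\mu_0}$ pairs. Step 3 uses one more, and $1\le1/\sqrt{\tau\mu_0}$.

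Let $P_i^*$ be the zero of $\partial\Phi+B_i$, and let $\delta=\sqrt2\,d_0$. The point $P_0^*$ is the image of $P_0$ under the resolvent of $(\partial\Phi+K)/\mu_0$, so $\norm{P_0-P_0^*}\le\delta$. Likewise, $P_{i+1}^*$ is the image of $P_{i+1}$ under the resolvent of $(\partial\Phi+B_i)/\mu_i$, which fixes $P_i^*$. By firm nonexpansiveness, Lemma \ref{le:inner} and induction,
\[
\norm{P_{i+1}-P_{i+1}^*}^2+\norm{P_{i+1}^*-P_i^*}^2\le\norm{P_{i+1}-P_i^*}^2\le(4^{-i-1}\delta)^2 .
\]
The vectors $H_i=B_i(P_i^*)-KP_i^*$ satisfy $\norm{H_0}\le\mu_0\delta$ and
\[
\norm{H_{i+1}-H_i}=\mu_i\norm{(P_{i+1}^*-P_i^*)+(P_{i+1}^*-P_{i+1})}\le2^{-i-1}\mu_0\delta .
\]
Hence $\norm{H_\ell}\le2\mu_0\delta$.

Put $\xi=(Z-Y)/\tau$, $\xi^*=-B_\ell(P_\ell^*)\in\partial\Phi(P_\ell^*)$ and $Z^*=P_\ell^*+\tau\xi^*$. Then
\[
\norm{Z-Z^*}\le2\norm{P_\ell-P_\ell^*}\le2\cdot2^{-\ell}\delta=4\tau\mu_0\delta .
\]
By monotonicity of $\partial\Phi$, both $\norm{Y-P_\ell^*}$ and $\tau\norm{\xi-\xi^*}$ are at most $\norm{Z-Z^*}$. Since $\xi^*+KP_\ell^*=-H_\ell$, it follows that $\norm{\xi+KY}\le8\mu_0\delta$. Finally, $Y=(x,y,w)$ and $\xi=(b,a,0)$, so $\xi+KY=(b-w,\,a+w,\,x-y)$. Therefore $\norm F\le\sqrt2\norm{\xi+KY}\le16\mu_0d_0$.
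\end{proof}

\begin{theorem}\label{th:acc}
There is an absolute constant $c_*$ with the following property. For every $\lambda>0$ and $k\ge1$, at most $k$ pairs of subproblems \eqref{eq:sub} with penalty $\lambda$ suffice to compute a point satisfying \eqref{eq:incl} and
\[
\norm F\le c_*\Bigl(\frac{d_0}k+\frac{d_0}{\tau k^2}\Bigr).
\]
The parameters of the method depend only on $k$ and $\lambda$.
\end{theorem}

\begin{proof}
Suppose first that $\tau\le1/4$, and let $\overline\mu=64/k+92^2/(\tau k^2)$. If $\overline\mu\le1/(2\tau)$, choose $\ell$ so that $\overline\mu\le\mu_0<2\overline\mu$. By Proposition \ref{pr:acc}, the scheme uses at most $k$ pairs and gives $\norm F\le32\overline\mu d_0$. If $\overline\mu>1/(2\tau)$, the first PMM iterate already satisfies $\norm{F_1}\le2d_0/\tau\le4\overline\mu d_0$.

For $\tau>1/4$ the known Halpern bound suffices. If $T$ is nonexpansive with a fixed point $\overline p$, then the iteration $q_0=p_0$, $q_{j+1}=(p_0+(j+1)Tq_j)/(j+2)$ satisfies $\norm{q_j-Tq_j}\le2\norm{p_0-\overline p}/(j+1)$ \cite{Lie}. By \eqref{eq:coco}, the map $T=I-\tau F$ is nonexpansive. Thus $\norm{F(q_{k-1})}\le8d_0/k$.
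\end{proof}

\section{Lower bounds}\label{sec:low}

\subsection{Lower bounds for the PMM}
In this subsection $\lambda\ge1$ and $S=\lambda+\tau$. We take $h_1=\iota_V$ for a subspace $V$, and prescribe sequences $z_j,r_j\in V$ and $w_j,s_j\in V^\perp$ with $p_j=p_{j-1}-tF_j$ for a constant $t\in(0,S)$. The vectors defined by \eqref{eq:rel} then satisfy $a_j\in\partial h_1(y_j)$. The sequences form a run of the PMM as soon as $b_j\in\partial h_2(x_j)$ and $t=\rho_j\gamma_j$.

A \emph{rotating block} is a copy of $\mathbb C\times\mathbb C$, with its first factor in $V$ and its second in $V^\perp$. Its components are
\[
r_j=(\zeta_j,0),\quad s_j=(0,\zeta_j),\quad z_j=(\pi_j,0),\quad w_j=(0,\pi_j),
\]
where $\pi_j=\pi_{j-1}-t\zeta_j$. In such a block
\[
x_j=(\pi_{j-1}-\lambda\zeta_j,\ \zeta_j),\qquad b_j=(\zeta_j,\ \pi_{j-1}-\tau\zeta_j).
\]
Fix $\nu\in\mathbb C$ with $\operatorname{Re}\nu=S/2$, and call an index $j$ \emph{regular} if $\pi_{j-1}=\nu\zeta_j$. For regular $i$ and $j$,
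\begin{equation}\label{eq:orth}
\inpr{b_j}{x_i}=\operatorname{Re}\bigl[\overline{\zeta_j}\zeta_i(\nu+\overline\nu-S)\bigr]=0,\qquad|\pi_j|^2=\Bigl(1-\frac{t(S-t)}{|\nu|^2}\Bigr)|\pi_{j-1}|^2 .
\end{equation}
A single block is the familiar example of two subspaces \cite{DY}, or of a rotation \cite{GY}. It shows that Theorem \ref{th:sharp} is sharp, even for the best iterate.

\begin{proposition}\label{pr:rot}
Let $\lambda=1$, $\rho_j\equiv1$ and $k\ge2$. There is a problem with $n=4$ and $d_0>0$ for which $\min_{j\le k}\norm{F_j}\ge d_0/\sqrt{ek}$.
\end{proposition}

\begin{proof}
Take one block with $t=1$, $|\nu|^2=k$, $\pi_0=1$ and all indices regular. Let $h_2$ be the indicator function of $\{((\nu-1)\zeta,\zeta):\zeta\in\mathbb C\}$. The computation in \eqref{eq:orth} shows that $b_j\in\partial h_2(x_j)$. Also $\gamma_j=1$ and $0\in S_e$. Hence $\norm{F_j}^2=k^{-1}(1-1/k)^{j-1}\norm{p_0}^2\ge d_0^2/(ek)$ for $j\le k$.
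\end{proof}

We next show that neither term in \eqref{eq:R} can be enlarged by more than a constant factor. The example activates new coordinates at every iteration, a device known from last-iterate lower bounds for subgradient methods \cite{HLPR}. Here each activation starts a slow rotation. A rapid oscillation, made possible by a step $t>2\tau$, keeps the data consistent with a single convex function.

\begin{theorem}\label{th:slow}
Let $\lambda>0$ and $4\tau^2/(1+\tau^2)<\rho<2$. There are $c,c'>0$, depending only on $\lambda$ and $\rho$, with the following property. For every $k\ge1$ there are a problem \eqref{eq:P} with polyhedral $f$ and $g$, and a starting point with $d_0>0$, such that the PMM with $\rho_j\equiv\rho$ satisfies
\[
\min\{\norm{r_k},\norm{s_k}\}\ge c'\,d_0\,k^{-(1-c)/2}.
\]
In particular, this applies to exact projections whenever $\tau<1/\sqrt3$.
\end{theorem}

\begin{proof}
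By Lemma \ref{le:sym} we may take $\lambda\ge1$. The hypothesis says that $\rho S/2>2\tau$. Fix $t\in(2\tau,\rho S/2)$ and put
\[
\vartheta=\frac\tau t<\frac12,\qquad\Lambda=\frac{\rho S-2t}{t-\rho\tau}>0 .
\]
Choose $G_1,G_2>0$ with $4G_1+2G_2=\Lambda t^2$ and $\vartheta G_2\le4(1-2\vartheta)G_1$. Set
\[
c_0=\frac{(1-2\vartheta)G_2}{2t},\qquad\eta=\frac{c_0}{64S^2},\qquad\eta'=\frac{\eta t}{S-t}.
\]
Finally, let $\alpha\in(0,1/2]$ be sufficiently small in terms of these constants. Neither $\alpha$ nor the constants in $\mathcal O(\cdot)$ depend on $k$. The space is the orthogonal sum of rotating blocks numbered $0,\dots,k$ and a further block $\R^{k+1}\subset V^\perp$.

\emph{The rotating blocks.} In block $m$ let $\alpha_m=\alpha/(k+1-m)$, and choose $\nu_m$ with $\operatorname{Re}\nu_m=S/2$ and $|\nu_m|^2=t(S-t)/\alpha_m$. This is possible for small $\alpha$. In block $0$ let $\zeta_1^0=1$ and let all indices be regular. In block $m\ge1$ let $\pi_0^m=0$, let all indices other than $m$ be regular, and put
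\[
\zeta_m^m=\sqrt{\eta L_m},\qquad\text{where}\quad L_j=\sum_{m<j}|\zeta_j^m|^2 .
\]
Thus $\zeta_j^m=0$ for $j<m$, and $E_j:=\sum_m|\zeta_j^m|^2=(1+\eta)L_j$. By \eqref{eq:orth}, for $1\le j\le k$,
\[
L_j=(1-\alpha_0)^{j-1}+\eta'\sum_{m=1}^{j-1}\alpha_m(1-\alpha_m)^{j-m-1}L_m .
\]
It follows that $1-\alpha\le L_{j+1}/L_j\le1+\eta'\alpha$ for $j<k$. All the powers in this formula are at least $1-\alpha\ge1/2$. With $c=\eta'\alpha/2\le1$ we obtain $L_j\ge\frac12+c\sum_{m=1}^{j-1}L_m/(k+1-m)$, and by induction
\begin{equation}\label{eq:grow}
L_k\ge\frac12\prod_{l=2}^k\Bigl(1+\frac cl\Bigr)\ge\frac12\Bigl(\frac{k+1}2\Bigr)^c .
\end{equation}

\emph{The oscillating block.} Put $E_{k+1}=E_k$. Choose $\omega_1,\dots,\omega_{k+1}\in\R^{k+1}$ with
\[
\inpr{\omega_i}{\omega_j}=\sqrt{E_iE_j}\,\bigl(G_1(-1)^{i-j}+G_2\delta_{ij}+\chi_{ij}\bigr).
\]
Here $\chi$ is symmetric, it vanishes unless $|i-j|=1$, and $\chi_{j,j+1}$ is determined by
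\[
\norm{\omega_j-\omega_{j+1}}^2=\Lambda t^2E_j .
\]
Since $E_{j+1}/E_j=1+\mathcal O(\alpha)$ and $4G_1+2G_2=\Lambda t^2$, we have $\chi_{j,j+1}=\mathcal O(\alpha)$. For small $\alpha$ the matrix $G_2I+\chi$ is diagonally dominant, so the prescribed Gram matrix is positive semidefinite and the vectors exist.

In this block put $w_{j-1}=\omega_j$ and $s_j=(\omega_j-\omega_{j+1})/t$. Then $x_j=s_j$ and $b_j=(1-\vartheta)\omega_j+\vartheta\omega_{j+1}$, so that within the block
\begin{multline}\label{eq:fast}
\frac{t\inpr{b_j}{x_i}}{\sqrt{E_iE_j}}=2(1-2\vartheta)G_1(-1)^{i-j}\\
+G_2\bigl[(1-2\vartheta)\delta_{ij}+\vartheta\delta_{i,j+1}-(1-\vartheta)\delta_{i+1,j}\bigr]+\mathcal O(\alpha).
\end{multline}

\emph{The step length.} In the whole space we have $\inpr{r_j}{s_j}=0$, $\norm{r_j}^2=E_j$ and $\norm{s_j}^2=(1+\Lambda)E_j$. Hence $\rho\gamma_j=\rho(S+\tau\Lambda)/(2+\Lambda)=t$, by the choice of $\Lambda$.

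\emph{The function $h_2$.} Put $x_0=b_0=0$ and $E_0=0$. We claim that
\[
\sigma_{ij}:=\inpr{b_i}{x_i}+\inpr{b_j}{x_j}-2\inpr{b_j}{x_i}\ge0\qquad(0\le i,j\le k).
\]
Let $i\ne j$. On the diagonal, the right-hand side of \eqref{eq:fast} is $(1-2\vartheta)(2G_1+G_2)+\mathcal O(\alpha)$. Off the diagonal it is at most $2(1-2\vartheta)G_1+\mathcal O(\alpha)$, by the choice of $G_1$ and $G_2$. Since $2\sqrt{E_iE_j}\le E_i+E_j$, the oscillating block contributes at least $c_0(E_i+E_j)$ to $\sigma_{ij}$ when $\alpha$ is small.

By \eqref{eq:orth}, rotating block $m$ contributes nothing unless $m\ge1$ and $m\in\{i,j\}$. In such a block $|\pi_l^m|\le t\zeta_m^m$ and $|\zeta_l^m|\le2\zeta_m^m$ for all $l$. The components of $x_l$ and $b_l$ therefore have norm at most $4S\zeta_m^m$, and the contribution is at least $-64S^2\eta L_m\ge-c_0E_m$. This proves the claim.

Now define
\[
h_2(x)=\max_{0\le j\le k}\bigl\{\inpr{b_j}x-\tfrac12\inpr{b_j}{x_j}\bigr\}.
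\]
The inequalities $\sigma_{ij}\ge0$ say that the $i$-th affine function attains the maximum at $x_i$. Hence $b_i\in\partial h_2(x_i)$ for $0\le i\le k$. Our sequences are thus the first $k$ iterations of the PMM, and $0\in S_e$. The functions $f=h_1^*$ and $g=h_2^*$ are polyhedral. Finally, $0<d_0^2\le2|\nu_0|^2+\norm{\omega_1}^2=\mathcal O(k)$, and \eqref{eq:grow} completes the proof.
\end{proof}

\subsection{A lower bound for linear-span methods}
A \emph{linear-span method} starts from $z_0=w_0=0$ and solves subproblems \eqref{eq:sub}, with a fixed $\lambda$ and in any order. Each multiplier $\zeta$ or $\zeta'$ must lie in the span of the vectors $x,b,y,a$ obtained earlier. The method returns one computed pair $(x,b)$ and one computed pair $(y,a)$. When started at the origin, the PMM and the methods of Section \ref{sec:acc} are of this kind. The two instances below adapt standard chain constructions \cite{Nes,WS}.

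\begin{theorem}\label{th:span}
For every $\lambda>0$ and $k\ge1$ there is a problem with $d_0>0$ on which every linear-span method that solves at most $k$ subproblems of each type returns a residual with
\[
\norm F\ge\frac17\Bigl(\frac{d_0}k+\frac{d_0}{\tau k^2}\Bigr).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{le:sym} we may take $\lambda=\tau$. It suffices to give one problem with $\norm F\ge d_0/(3k)$ and one with $\norm F\ge d_0/(4\tau k^2)$. In this proof subscripts denote coordinates.

Let $n=2k+1$, and adopt the convention $\xi_0=1$. Let $h_2$ be the indicator function of $\{\xi\in\R^n:\xi_i=\xi_{i-1}\text{ for odd }i\}$, and let $h_1$ be that of the corresponding set for even $i\ge2$. Then $((1,\dots,1),0)\in S_e$, so $d_0\le\sqrt n$. If a multiplier is supported on the first $l$ coordinates, the resulting vectors are supported on the first $l+1$. Hence $y_n=0$, and
\[
\sum_{i=1}^n(-1)^{i-1}(x_i-y_i)=x_1-y_n=1 .
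\]
Thus $\norm s\ge n^{-1/2}\ge d_0/(3k)$.

Now let $n=k$, and let $T$ be the tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. Its eigenvalues lie in $(0,4)$, and $z^*=T^{-1}e_1$ has coordinates $1-i/(k+1)$. Take
\[
h_1=0,\qquad h_2(x)=\frac1{2\tau}\inpr{x-z^*}{T(4I-T)^{-1}(x-z^*)} .
\]
Then $d_0=\norm{z^*}\le\sqrt k$ and $a=0$, and the multiplier $\zeta$ produces $b=(T\zeta-e_1)/(4\tau)$. The $j$-th multiplier used for $h_2$ is supported on the first $j-1$ coordinates, so $\zeta_k=0$. For $q=(1,2,\dots,k)$ we have $Tq=(k+1)e_k$, and hence $\inpr qb=-1/(4\tau)$. Since $\norm q\le k^{3/2}$, we obtain $\norm r=\norm b\ge d_0/(4\tau k^2)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, \emph{NeurIPS} (2018).

\bibitem{Bui} M. N. B\`ui, Projective splitting as a warped proximal algorithm, \emph{Appl. Math. Optim.} 85 (2022).

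\bibitem{CSYZZ} K. Chen, D. Sun, Y. Yuan, G. Zhang and X. Zhao, ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound, arXiv:2608.16610.

\bibitem{CL} L. Chen and L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, \emph{J. Mach. Learn. Res.} 25 (2024).

\bibitem{CLO} Y. Chen, G. Lan and Y. Ouyang, Accelerated schemes for a class of variational inequalities, \emph{Math. Program.} 165 (2017).

\bibitem{DY} D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, arXiv:1406.4834.

\bibitem{ES} J. Eckstein and B. F. Svaiter, A family of projective splitting methods for the sum of two maximal monotone operators, \emph{Math. Program.} 111 (2008).

\bibitem{Gis} P. Giselsson, Nonlinear forward-backward splitting with projection correction, \emph{SIAM J. Optim.} 31 (2021).

\bibitem{GY} G. Gu and J. Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, \emph{SIAM J. Optim.} 30 (2020).

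\bibitem{Gul} O. G\"uler, New proximal point algorithms for convex minimization, \emph{SIAM J. Optim.} 2 (1992).

\bibitem{HLPR} N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa, Tight analyses for non-smooth stochastic gradient descent, \emph{COLT} (2019).

\bibitem{HY} B. He and X. Yuan, On non-ergodic convergence rate of Douglas-Rachford alternating direction method of multipliers, \emph{Numer. Math.} 130 (2015).

\bibitem{HL} M. Hong and Z.-Q. Luo, On the linear convergence of the alternating direction method of multipliers, \emph{Math. Program.} 162 (2017).

\bibitem{JE} P. R. Johnstone and J. Eckstein, Convergence rates for projective splitting, \emph{SIAM J. Optim.} 29 (2019).

\bibitem{Kim} D. Kim, Accelerated proximal point method for maximally monotone operators, \emph{Math. Program.} 190 (2021).

\bibitem{Lie} F. Lieder, On the convergence rate of the Halpern-iteration, \emph{Optim. Lett.} 15 (2021).

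\bibitem{Nes} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{PM} M. Pent\'on Machado, Projective method of multipliers for linearly constrained convex minimization, arXiv:1609.00467.

\bibitem{PM2} M. Pent\'on Machado, On the complexity of the projective splitting and Spingarn's methods for the sum of two maximal monotone operators, arXiv:1707.08655.

\bibitem{SYZZ} D. Sun, Y. Yuan, G. Zhang and X. Zhao, Accelerating preconditioned ADMM via degenerate proximal point mappings, \emph{SIAM J. Optim.} 35 (2025).

\bibitem{Tse} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, \emph{SIAM J. Control Optim.} 38 (2000).

\bibitem{WS} B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, \emph{NeurIPS} (2016).

\bibitem{Zhou} Q. Zhou, Optimal oracle complexity for finite-sum monotone inclusions, arXiv:2610.05038.

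\end{thebibliography}
\end{document}
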